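# A direct convergence proof for the sigmoid approximation of optimization problems with probabilistic constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic constraint can be smoothed by putting a sigmoid function in place of an indicator function. Ren, Xiong, Yan and Gu established convergence of the resulting constraint functions, feasible sets, optimal values and optimal solutions. We prove all four statements with one application of bounded convergence and one cluster-point argument. The proof requires a compact decision set, data continuous in the decision variable, zero probability that the random constraint equals zero at any given decision, and density of the strictly feasible points in the feasible set. Convexity and differentiability are not used. We also show by a one-dimensional example that their further assertion on Karush–Kuhn–Tucker (KKT) pairs is false as stated, and we prove it under additional Lipschitz and smoothness conditions.

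**Keywords:** Probabilistic constraint; Sigmoid function; Convergence of optimal solutions; KKT pairs

## 1 Introduction

Decisions in engineering and finance often have to be made before all the data are known. The operator of a reservoir, for example, plans its releases without knowing the inflow, and can only ask that the risk of a shortage be small. A requirement of this kind leads to a probabilistic constrained optimization problem (PCOP).

Let $X\subset\mathbb R^d$, let $\xi$ be a random vector with support $\Xi$, and let $\alpha$ be the permitted risk. Given real-valued functions $h(x)$ and $c_1(x,\xi),\dots,c_m(x,\xi)$, put $c=\max_i c_i$. The problem is

$$
\min_{x\in X}\ h(x)\qquad\text{s.t.}\quad p(x):=\Pr\{c(x,\xi)>0\}\le\alpha. \tag{P}
$$

Such models originate with Charnes et al. [1] and Miller and Wagner [2]. Since $p$ may be neither convex nor smooth, it is usually approximated. Pagnoncelli et al. [3] analyzed sample averages, and Hong et al. [4] used differences of convex functions. Approximations of sigmoid type were studied by Geletu et al. [5], Cao and Zavala [6], and Kannan and Luedtke [7].

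Ren et al. [8] used the standard sigmoid function. Their main result, the asymptotic equivalence of the smoothed problem and (P), consists of [8, Theorems 2.2–2.4]. Their argument passes from the constraint functions to the feasible sets, then to epi-convergence, and finally to the minimizers by way of three results in [9]. The most direct earlier proof that we know is due to Peña-Ordieres et al. [10, Theorems 3.4 and 3.5], who follow [3], use a compactly supported kernel and also allow sampling. They prove uniform convergence, bound the optimal values from below by cluster points and from above by a diagonal sequence, and refer to a further theorem for the solution sets.

We shorten these proofs by reversing their order. We show first that cluster points of approximate optimal solutions are optimal, by comparing them with a *fixed* strictly feasible point. Convergence of the optimal values is then immediate, and convergence of the feasible sets is the special case in which the objective is a distance. Uniform convergence, diagonal sequences and epi-convergence are not needed.

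The ingredients are known. Continuity of the smoothed indicator at parameter zero is observed in the proof of [10, Theorem 3.4]. The comparison at a cluster point is the classical idea behind Berge's maximum theorem [11], and the description of set limits by distances is standard [9, Chap. 4]. Our contribution is the shorter arrangement, which invokes no theorem from these works.

Ren et al. also assert that limits of KKT pairs of the smoothed problems are KKT pairs of (P) [8, Theorem 2.5]. We give a counterexample that satisfies all their assumptions, and recover the assertion under extra conditions modeled on those of [4].

Section 2 contains the convergence theorem and the corrected KKT statement. Section 3 compares the proofs and presents the counterexample, and Sect. 4 concludes.

## 2 Materials and methods

### 2.1 Sigmoid approximation to PCOP

#### 2.1.1 Sigmoid function

We treat the indicator function as the member of the sigmoid family with parameter zero:

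$$
\psi(z,\mu)=\frac1{1+e^{-z/\mu}}\quad(\mu>0),\qquad \psi(z,0)=\mathbf 1_{(0,+\infty)}(z).
$$

The function $\psi:\mathbb R\times[0,\infty)\to[0,1]$ is continuous at every point with $z\ne0$. At $\mu=0$ this holds because $\psi(\cdot,0)$ is constant on each side of zero and $|\psi(z,\mu)-\psi(z,0)|\le e^{-|z|/\mu}$ for $\mu>0$.

#### 2.1.2 Sigmoid approximation

For $\mu\ge0$, consider

$$
\min_{x\in X}\ h(x)\qquad\text{s.t.}\quad \tilde p(x,\mu):=E[\psi(c(x,\xi),\mu)]\le\alpha. \tag{$\tilde P_\mu$}
$$

Write $\Omega_\mu$, $v_\mu$ and $S_\mu$ for its feasible set, optimal value and set of optimal solutions. The case $\mu=0$ is (P), and there we omit the subscript. Put

$$
\Omega^I=\{x\in X:p(x)<\alpha\},\qquad D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B),
$$

with the conventions $\inf\emptyset=+\infty$ and $D(\emptyset,B)=0$. Set limits are in the sense of Painlevé and Kuratowski. Thus $\lim_{\mu\searrow0}A_\mu=A$ means that $A$ equals both

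$$
\limsup_{\mu\searrow0}A_\mu=\Big\{y:\liminf_{\mu\searrow0}\operatorname{dist}(y,A_\mu)=0\Big\}
\quad\text{and}\quad
\liminf_{\mu\searrow0}A_\mu=\Big\{y:\lim_{\mu\searrow0}\operatorname{dist}(y,A_\mu)=0\Big\}.
$$

The hypotheses of [8], with their original numbers, are the following.

**Assumption 1** $X$ is compact and convex. On a bounded open set $\mathcal O\supset X$, the functions $h$ and $c_i(\cdot,\xi)$, $\xi\in\Xi$, are convex and continuously differentiable.

**Assumption 2** $c$ is measurable in $\xi$ for each $x$, and continuous in $x$ almost surely.

**Assumption 3** $\Pr\{c(x,\xi)=0\}=0$ for each $x\in X$.

**Assumption 4** $\Pr\{c_i(x,\xi)=c_j(x,\xi)\}=0$ whenever $x\in\mathcal O$ and $i\ne j$.

**Assumption 5** $\Omega=\operatorname{cl}\Omega^I$.

**Proposition 2.1** *Under Assumptions 2 and 3, $\tilde p$ is continuous on $X\times[0,\infty)$.*

*Proof* Let $(x^k,\mu_k)\to(x,\mu)$ in this set. Almost surely $c(x^k,\xi)\to c(x,\xi)\ne0$, and hence $\psi(c(x^k,\xi),\mu_k)\to\psi(c(x,\xi),\mu)$. The bounded convergence theorem gives the result. □

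The next theorem contains Theorems 2.2, 2.3 and 2.4 of [8]. It omits Assumption 4 and retains only compactness of $X$ and continuity of $h$ from Assumption 1.

**Theorem 2.2** *Let $X$ be compact, let $h$ be continuous on $X$, and let Assumptions 2, 3 and 5 hold. Then, as $\mu\searrow0$,*

- (i) *$\tilde p(x,\mu)\to p(x)$ for every $x\in X$;*
- (ii) *$v_\mu\to v$ and $D(S_\mu,S)\to0$;*
- (iii) *$\Omega_\mu\to\Omega$.*

*Proof* Proposition 2.1 gives (i), the compactness of $\Omega_\mu$ for all $\mu\ge0$, and the following two facts.

- (a) If $\mu_k\to0$ and $x^k\in\Omega_{\mu_k}$, then every cluster point of $(x^k)$ lies in $\Omega$.
- (b) Each $y\in\Omega^I$ lies in $\Omega_\mu$ for all sufficiently small $\mu$.

If $\Omega=\emptyset$, then (a) and the compactness of $X$ force $\Omega_\mu=\emptyset$ for small $\mu$, and we are done. Otherwise $\Omega^I\ne\emptyset$, so by (b) the sets $S_\mu$ are nonempty and compact for all small $\mu\ge0$.

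(ii) Let $\mu_k\searrow0$, let $x^k$ be a point of $S_{\mu_k}$ farthest from $S$, and let $\bar x$ be any cluster point of $(x^k)$. For a fixed $y\in\Omega^I$, (b) gives $h(x^k)\le h(y)$ for large $k$, so

$$
h(\bar x)\le h(y). \tag{1}
$$

By continuity, (1) holds for all $y\in\operatorname{cl}\Omega^I=\Omega$. Since $\bar x\in\Omega$ by (a), we have $\bar x\in S$. Thus $(x^k)$ lies in a compact set and has all its cluster points in $S$. It follows that

$$
v_{\mu_k}=h(x^k)\to v,\qquad D(S_{\mu_k},S)=\operatorname{dist}(x^k,S)\to0 .
$$

(iii) For any $y\in\mathbb R^d$, apply (ii) to the objective $x\mapsto\|x-y\|$. This gives $\operatorname{dist}(y,\Omega_\mu)\to\operatorname{dist}(y,\Omega)$, and the limit is zero exactly when $y\in\Omega$. □

The proof of the main result is now complete.

### 2.2 Convergence of KKT pairs

Let $N_X(x)$ be the normal cone of the convex set $X$ at $x$. For $\mu>0$, let $\Lambda_\mu$ be the set of pairs $(x,\lambda)\in\Omega_\mu\times[0,\infty)$ satisfying

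$$
0\in\nabla h(x)+\lambda\nabla_x\tilde p(x,\mu)+N_X(x),\qquad \lambda[\tilde p(x,\mu)-\alpha]=0. \tag{2}
$$

Define $\Lambda$ in the same way for (P), with a subdifferential $\partial p(x)$ in place of the gradient. Theorem 2.5 of [8] claims that Assumptions 1–5 imply $\limsup_{\mu\searrow0}\Lambda_\mu\subset\Lambda$. Example 3.1 below disproves this, so a further hypothesis is necessary. Results of the following kind appear in [4] and [7, Theorem 2], and the proof uses the usual interpretation of smoothing as a kernel average [10, Sect. 2.1].

**Assumption 6**

- (a) The function $c(\cdot,\xi)$ has a Lipschitz constant $L(\xi)$ on $\mathcal O$ with $E[L(\xi)]<\infty$.
- (b) For $G(x,t):=\Pr\{c(x,\xi)>t\}$ and some $\delta>0$, the gradient $\nabla_xG$ exists and is continuous on $\mathcal O\times[-\delta,\delta]$.

**Theorem 2.3** *Under Assumptions 1–4 and 6, $\limsup_{\mu\searrow0}\Lambda_\mu\subset\Lambda$, where $\partial p(x)=\{\nabla p(x)\}$.*

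*Proof* Fix $\mu>0$. At each point of $\mathcal O$, the function $\psi(c(\cdot,\xi),\mu)$ is almost surely differentiable by Assumptions 1 and 4. It has the integrable Lipschitz constant $L(\xi)/(4\mu)$, so $\tilde p(\cdot,\mu)$ is differentiable by dominated convergence.

The derivative $\rho_\mu$ of $\psi(\cdot,\mu)$ is a probability density with $\rho_\mu(t)\le\mu^{-1}e^{-|t|/\mu}$. Since $\psi(z,\mu)=\int\mathbf 1_{\{z>t\}}\rho_\mu(t)\,dt$, Fubini's theorem gives

$$
\tilde p(x,\mu)=\int_{-\delta}^{\delta}G(x,t)\rho_\mu(t)\,dt+E[r_\mu(c(x,\xi))],
\qquad r_\mu(z):=\int_{|t|>\delta}\mathbf 1_{\{z>t\}}\rho_\mu(t)\,dt .
$$

Assumption 6(b) permits differentiation under the first integral, and $r_\mu$ has Lipschitz constant $\mu^{-1}e^{-\delta/\mu}$. Therefore

$$
\Big\|\nabla_x\tilde p(x,\mu)-\int_{-\delta}^{\delta}\nabla_xG(x,t)\rho_\mu(t)\,dt\Big\|\le\mu^{-1}e^{-\delta/\mu}E[L(\xi)]. \tag{3}
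$$

Now let $\mu_k\searrow0$, and let $(x^k,\lambda^k)\in\Lambda_{\mu_k}$ converge to $(x,\lambda)$. The densities $\rho_{\mu_k}$ concentrate at zero, and $\nabla_xG$ is bounded and continuous on $X\times[-\delta,\delta]$. Hence (3) yields

$$
\nabla_x\tilde p(x^k,\mu_k)\to\nabla_xG(x,0)=\nabla p(x).
$$

The inclusion in (2) says that

$$
\langle\nabla h(x^k)+\lambda^k\nabla_x\tilde p(x^k,\mu_k),\,y-x^k\rangle\ge0\qquad\text{for all }y\in X,
$$

and so it passes to the limit. Feasibility and complementarity pass to the limit by Proposition 2.1. Thus $(x,\lambda)\in\Lambda$. □

## 3 Results and discussion

Table 1 sets the proof of Theorem 2.2 beside the two earlier arguments. The steps of [10] that concern only sampling are left out.

**Table 1** Steps in the three proofs

| Conclusion | Ren et al. [8] | Peña-Ordieres et al. [10] | Sect. 2.1 |
|---|---|---|---|
| Constraint functions | Dominated convergence | Cited uniform convergence theorem | Bounded convergence |
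| Optimal values | Epi-convergence and [9, Proposition 7.4(f), Theorem 7.33] | Two bounds, one by a diagonal sequence | Inequality (1) |
| Optimal solutions | The above and [9, Example 4.13] | Adaptation of a further cited theorem | The same inequality |
| Feasible sets | Two inclusions | Not part of Theorem 3.5 | Special case of the optimal values |

The proof of [8, Theorem 2.3] also takes a joint limit in $(x,\mu)$, justified there only by continuity in $x$. Proposition 2.1 supplies this step. In [10], Assumption 5 is weakened to the existence of one optimal solution in $\operatorname{cl}\Omega^I$. Our proof of Theorem 2.2(ii) works under that condition too, since it suffices to have (1) for that solution.

We now show that Assumptions 1–5 do not ensure convergence to KKT points.

*Example 3.1* Take $d=m=1$, $X=[-\frac12,\frac12]$, $\mathcal O=(-1,1)$, $h(x)=x$ and $\alpha=\frac12$. Let $\xi=(u,s)$, where $u$ is uniform on $[-1,1]$ and $s$ is independent of $u$, with $\Pr\{s=1\}=\frac23$ and $\Pr\{s=0\}=\frac13$. Define

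$$
c(x,\xi)=\begin{cases}u^2(x-u),&s=1,\\ u-x,&s=0.\end{cases}
$$

This function is affine in $x$ and can vanish only if $u\in\{0,x\}$. Hence Assumptions 1–3 hold, and Assumption 4 is vacuous. On $\mathcal O$,

$$
p(x)=\frac23\cdot\frac{1+x}2+\frac13\cdot\frac{1-x}2=\frac12+\frac x6 .
$$

Thus $\Omega=[-\frac12,0]$ and $\Omega^I=[-\frac12,0)$, so Assumption 5 holds as well.

For $\mu>0$ we have

$$
\tilde p(x,\mu)=\frac13\int_{-1}^1\psi(u^2(x-u),\mu)\,du+\frac16\int_{-1}^1\psi(u-x,\mu)\,du .
$$

Since $\psi(z,\mu)+\psi(-z,\mu)=1$, both integrals equal $1$ at $x=0$, and so $\tilde p(0,\mu)=\alpha$. Put $\tau_\mu=\psi(1,\mu)-\psi(-1,\mu)$, which is positive and tends to $1$ as $\mu\searrow0$. Differentiating, and substituting $t=-u^3$ in the first integral, we obtain

$$
\frac{\partial\tilde p}{\partial x}(0,\mu)=\frac13\int_{-1}^1u^2\rho_\mu(-u^3)\,du-\frac16\int_{-1}^1\rho_\mu(u)\,du
=\frac{\tau_\mu}9-\frac{\tau_\mu}6=-\frac{\tau_\mu}{18}. \tag{4}
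$$

Consequently $(0,18/\tau_\mu)\in\Lambda_\mu$ for every $\mu>0$, and $(0,18)\in\limsup_{\mu\searrow0}\Lambda_\mu$.

Since $N_X(0)=\{0\}$, a pair $(0,\lambda)$ can belong to $\Lambda$ only if $\partial p(0)$ contains a negative number. The type of subdifferential is not specified in [8], but all the usual choices lead to the same conclusion. The Fréchet, limiting and Clarke subdifferentials of $p$ at $0$ equal $\{\frac16\}$, and the subdifferential of convex analysis is contained in this set. Hence $0$ is not a KKT point of (P) for any multiplier, and [8, Theorem 2.5] fails.

By (4), the points just to the left of $0$ are infeasible for $(\tilde P_\mu)$. So $0$ is a strict local minimizer of every smoothed problem, although it is the worst feasible point of (P). The argument in [8] breaks down where it moves the limit $\mu\searrow0$ inside the expectation of the gradient and concludes that $\nabla_x\tilde p\to0$. Here that limit is $-\frac1{18}$. The example satisfies Assumption 6(a) with $L=1$, so Assumption 6(b) cannot be dropped from Theorem 2.3.

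## 4 Conclusions

For a compact decision set and a continuous objective, and under Assumptions 2, 3 and 5, convergence of the sigmoid approximation follows from joint continuity of $\tilde p$ and a single comparison with strictly feasible points. This covers optimal solutions, optimal values and feasible sets together. Limits of KKT points, and even of strict local minimizers, can fail to be KKT points under Assumptions 1–5. Once Assumption 6 is added, every limit of KKT pairs is a KKT pair of the original problem.
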